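# A COUNTING PROOF OF THE LOWER BOUNDS FOR TERMINATION WITH NOISY INFORMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let a continuous linear operator on a Banach space be approximated from nonadaptive linear information with bounded noise. Kacewicz and Plaskota proved that no algorithm has a substantially smaller asymptotic cost than the diameter termination criterion, except on a set of inputs with empty interior. We give a short, self-contained proof of their theorem under its original hypotheses. In any ball we place a Cantor set, independent of the algorithm, and show that only countably many of its points can be exceptional. The same argument gives their four lower bounds for fixed information.

## 1. INTRODUCTION

Suppose that $S(f)$ is to be approximated, where $S$ is a continuous linear operator and $f$ lies in a ball of a Banach space. Values of linear functionals at $f$ are observed one after another. Each has a bounded error and a price that depends on its precision. Ideally, one would stop as soon as the error of approximation is at most $\varepsilon$ and stays so. Since that error is unknown, one may instead wait until the diameter of information is small enough to guarantee accuracy $\varepsilon$ for every input.

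Kacewicz and Plaskota [4] showed that little is lost by waiting. Their main lower bound [4, Theorem 4.3] compares an arbitrary algorithm with the least cost of the diameter criterion. When this cost is finite, the inputs for which accuracy $o(\varepsilon)$, at a prescribed rate, is reached more cheaply for all small $\varepsilon$ form a set with empty interior. When it is infinite, the same holds for any prescribed finite cost bound.

The proof in [4] divides into five cases. Three are settled by separate perturbation arguments. The other two rest on an earlier lower bound for the speed of convergence [3, Theorem 4.2], the counterpart for noisy information of a theorem of Trojan (see [9, pp. 383–395] and [6, Chapter 6]). As I recall them, the proofs of these results assume that a ball consists of exceptional inputs, and then build a bad input inductively from the behavior of the algorithm.

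Here the five cases and the result of [3] are replaced by one counting argument. For each of a sequence of budgets we take a vector $u_k$ that cannot be detected within that budget, and we consider all the points

$$f_0+t\sum_{k\ge1}3^{-k}\sigma_ku_k,\qquad \sigma_k\in\{0,1\}.$$

Two points whose digits first differ in place $k$ cannot both be approximated well within the $k$th budget. It follows that only countably many of these uncountably many points are exceptional. The proof needs no induction against the algorithm, no category theorem, and no measure.

Several ingredients are borrowed. Comparing two inputs that share their data is the standard adversary argument [9]. Shrinking a vector to hide it from imprecise observations is a device of [4]. The scales $3^{-k}$ and $4^{-k}$ come from Sokal's inductive proof of the uniform boundedness theorem [8]; see Hardtke [2] for a nonlinear version. Infinite cubes of perturbations, with averaging over random signs, give individual lower bounds in statistics [1, Chapter 3], [7, §3.4]. The contribution of this paper is the counting step and the formulation in terms of budgets, neither of which I have seen used for this problem.

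The definitions are collected in §2, and the counting argument is given in §3. In §4 we obtain Theorems 4.1–4.3 of [4], with their original numbers, by choosing parameters. The main result, Theorem 4.3, can be read directly after §3. As in [4], information is nonadaptive throughout.

## 2. PRELIMINARIES

We use the model of [4]. Let $F$ be a Banach space, $G$ a normed space, and $S:F\to G$ a nonzero continuous linear operator. Put $K=\{f\in F:\|f\|\le R\}$, where $0<R<\infty$. A subset of $K$ is a *boundary set* if its complement is dense in $K$.

Fix a class $\Lambda$ of continuous linear functionals on $F$ of norm at most one. *Information* is a sequence $N=[L_1,L_2,\dots]$ from $\Lambda$, and a *precision sequence* is a sequence $\bar\Delta=[\Delta_1,\Delta_2,\dots]$ of nonnegative numbers. An *algorithm* $\phi$ consists of arbitrary maps $\phi_n:\mathbb R^n\to G$, $n\ge0$, where $\phi_0$ is a constant. Its $n$th error at $f$ is

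$$e_n(f)=\sup\{\|Sf-\phi_n(z)\|:\ |z_i-L_if|\le\Delta_i,\ 1\le i\le n\}.$$

The $n$th *diameter of information* is

$$d_n=2\sup\{\|Sv\|:\ \|v\|\le1,\ |L_iv|\le\Delta_i,\ 1\le i\le n\}.\tag{2.1}$$

The theoretical stopping condition and the diameter criterion terminate, respectively, at

$$n(f,\varepsilon)=\min\{n\ge0:\ e_j(f)\le\varepsilon\ \text{ for all } j\ge n\},\qquad n^d(\varepsilon)=\min\{n\ge0:\ d_n\le\varepsilon/D\}.$$

Here $\min\emptyset=\infty$, and $D=\max\{1,(1+\rho)R/2\}$ for a fixed $\rho>1$. The value of $D$ plays no part in the lower bounds.

An observation of precision $\Delta$ costs $c(\Delta)$, where $c:[0,\infty)\to[0,\infty]$ is nonincreasing and positive for small $\Delta>0$. We fix $\delta\in(0,1]$ with $c(\delta)>0$ and put $\gamma=\delta/(2D)$. Let

$$s_0=0,\qquad s_n=\sum_{i=1}^nc(\Delta_i),\qquad s_\infty=\infty.$$

The last convention applies even if the series converges. The costs of the two stopping rules, and the *minimal diameter criterion cost*, are

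$$\mathbb C(f,\varepsilon)=s_{n(f,\varepsilon)},\qquad \mathbb C^d(\varepsilon)=s_{n^d(\varepsilon)},\qquad \mathrm{MC}^d(\varepsilon)=\inf_{N,\bar\Delta}\mathbb C^d(\varepsilon).$$

All three are nonincreasing in $\varepsilon$. The first two are written $\mathbb C(\phi,N,\bar\Delta,f)(\varepsilon)$ and $\mathbb C^d(N,\bar\Delta)(\varepsilon)$ in [4].

In the lemma and theorems below, $N$, $\bar\Delta$ and $\phi$ are arbitrary but fixed. When a set of inputs is defined by a condition "for small $\varepsilon$" or "for large $k$", the threshold may depend on the input, as may the constant $C$.

## 3. THE CONSTRUCTION OF A CANTOR SET AND THE COUNTING ARGUMENT

For a budget $0<b<\infty$, let

$$V(b)=\{u\in F:\ |L_iu|\le\Delta_i\ \text{ for every } i\ge1 \text{ with } s_i<b\}.$$

These are the vectors that the noise can hide as long as less than $b$ has been spent. The set $V(b)$ shrinks as $b$ grows.

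**Lemma 3.1.** *Let $0<b<\infty$ and $\varepsilon,\theta>0$.*

(i) *If $b\le\mathbb C^d(\varepsilon)$, then some $u\in V(b)$ satisfies $\|u\|\le1$ and $\|Su\|=\gamma\varepsilon$.*

(ii) *If $f,g\in K$, $f-g\in V(b)$, $\mathbb C(f,\theta)<b$ and $\mathbb C(g,\theta)<b$, then $\|S(f-g)\|\le2\theta$.*

*Proof.* (i) Each observation with $\Delta_i<\delta$ costs at least $c(\delta)>0$. Hence only finitely many indices satisfy both $\Delta_i<\delta$ and $s_i<b$. Let $p$ be the largest of them, or $0$ if there is none. Since $s_p<b\le\mathbb C^d(\varepsilon)$, we have $p<n^d(\varepsilon)$, so $d_p>\varepsilon/D$. Scaling down a suitable vector in (2.1), we get $v$ with

$$\|v\|\le1,\qquad |L_iv|\le\Delta_i\quad(i\le p),\qquad \|Sv\|=\varepsilon/(2D).$$

Take $u=\delta v$. The constraints with $i\le p$ still hold. If $i>p$ and $s_i<b$, then $|L_iu|\le\delta\le\Delta_i$.

(ii) Let $n=\max\{n(f,\theta),n(g,\theta)\}$. Then $s_n<b$, so $n$ is finite and $z=(L_1f,\dots,L_nf)$ is admissible data for both $f$ and $g$. Thus $Sf$ and $Sg$ both lie within $\theta$ of $\phi_n(z)$. $\square$

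**Theorem 3.2.** *Let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$, let $\eta_k>0$ satisfy $\eta_k/\varepsilon_k\to0$, and let $b_k$ be finite numbers with $0\le b_k\le\mathbb C^d(\varepsilon_k)$. Then*

$$E=\{f\in K:\ \exists\,C\ge0\ \text{ such that }\ \mathbb C(f,C\eta_k)<b_k\ \text{ for large } k\}$$

*is a boundary set.*

*Proof.* If $b_k=0$ infinitely often, then $E$ is empty. Otherwise, pass to a subsequence on which $b_k>0$ and $\eta_k\le4^{-k}\varepsilon_k$, and then replace $b_k$ by $\max_{j\le k}b_j$. Both steps preserve the hypotheses and can only enlarge $E$. By Lemma 3.1(i), choose

$$u_k\in V(b_k),\qquad\|u_k\|\le1,\qquad\|Su_k\|=\gamma\varepsilon_k.$$

Every nonempty relatively open subset of $K$ contains a ball of $F$, say with center $f_0$ and radius $t\in(0,1]$. Since $F$ is complete, each $\sigma\in\{0,1\}^{\mathbb N}$ defines a point of this ball,

$$f_\sigma=f_0+t\sum_{j=1}^\infty3^{-j}\sigma_ju_j.$$

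As $\{0,1\}^{\mathbb N}$ is uncountable, it suffices to show that $f_\sigma\in E$ for only countably many $\sigma$.

Put $\theta_k=t\gamma3^{-k}\varepsilon_k/6$, and suppose that $\sigma$ and $\tau$ first differ in place $k$. All $u_j$ with $j\ge k$ lie in $V(b_k)$, and $t\sum_j3^{-j}\le1$, so $f_\sigma-f_\tau\in V(b_k)$. Moreover,

$$\|S(f_\sigma-f_\tau)\|\ge t\gamma\varepsilon_k\Big(3^{-k}-\sum_{j>k}3^{-j}\Big)=3\theta_k.$$

By Lemma 3.1(ii), the costs $\mathbb C(f_\sigma,\theta_k)$ and $\mathbb C(f_\tau,\theta_k)$ cannot both be less than $b_k$.

Consequently, two distinct members of

$$X_m=\{\sigma:\ \mathbb C(f_\sigma,\theta_k)<b_k\ \text{ for all } k>m\}$$

must differ within the first $m$ places, and $X_m$ has at most $2^m$ elements. Finally, $\eta_k/\theta_k\to0$, so for each $C$ we have $C\eta_k\le\theta_k$ for large $k$. Hence every $\sigma$ with $f_\sigma\in E$ lies in the countable set $\bigcup_mX_m$. $\square$

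## 4. LOWER BOUNDS

Each result of this section follows by choosing $\varepsilon_k$, $\eta_k$ and $b_k$ so that the set in question lies in the set $E$ of Theorem 3.2. The first two compare the stopping rules for the same $N$ and $\bar\Delta$.

**Theorem 4.1.** *Assume that $\mathbb C^d(\varepsilon)$ is finite for every $\varepsilon>0$.*

(i) *Suppose that all $d_n$ are positive, and let $h:(0,\infty)\to(0,\infty)$ tend to $0$ as $\varepsilon\to0^+$. Then the following is a boundary set:*

$$A_1=\{f\in K:\ \exists\,C\ge0\ \text{ such that }\ \mathbb C(f,Ch(\varepsilon)\varepsilon)\le\mathbb C^d(\varepsilon)\ \text{ for small }\varepsilon\}.$$

(ii) *Suppose that some $d_n$ vanishes. Then the following is a boundary set:*

$$A_2=\{f\in K:\ \exists\,C\ge0\ \text{ such that }\ \mathbb C(f,C\varepsilon)<\mathbb C^d(\varepsilon)\ \text{ for small }\varepsilon\}.$$

*Proof.* (i) The function $\mathbb C^d$ is unbounded. Indeed, $n^d(\varepsilon)\to\infty$ as $\varepsilon\to0^+$, so a bound on $\mathbb C^d$ would give $\sum_ic(\Delta_i)<\infty$. Then $\Delta_i\ge\delta$ for all $i$ beyond some $p$. Multiplying the vectors in (2.1) by $\delta$ would give $d_n\ge\delta d_p>0$ for all $n$, and $\mathbb C^d(\varepsilon)$ would be infinite for small $\varepsilon$.

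Hence there is a subsequence $\{\varepsilon_k\}$ of $\{2^{-j}\}$ with $\mathbb C^d(2\varepsilon_k)<\mathbb C^d(\varepsilon_k)$. Taking $\eta_k=2\varepsilon_kh(2\varepsilon_k)$ and $b_k=\mathbb C^d(\varepsilon_k)$, we get $A_1\subset E$.

(ii) For small $\varepsilon$, the number $n^d(\varepsilon)$ is the first $n$ with $d_n=0$, so $\mathbb C^d(\varepsilon)$ is constant. Taking $\varepsilon_k=1/k$, $\eta_k=1/k^2$ and $b_k=\mathbb C^d(\varepsilon_k)$, we get $A_2\subset E$. $\square$

**Theorem 4.2.** *Assume that $\mathbb C^d(a)=\infty$ for some $a>0$.*

(i) *For every $H:(0,\infty)\to[0,\infty)$, the following is a boundary set:*

$$A_3=\{f\in K:\ \exists\,C\ge0\ \text{ such that }\ \mathbb C(f,C\varepsilon)\le H(\varepsilon)\ \text{ for small }\varepsilon\}.$$

(ii) *If $\sum_ic(\Delta_i)<\infty$ or $d_n\to0$, then the following is a boundary set:*

$$A_4=\{f\in K:\ \mathbb C(f,\varepsilon)<\infty\ \text{ for every }\varepsilon>0\}.$$

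*Proof.* (i) Taking $\varepsilon_k=a/k$, $\eta_k=1/k^2$ and $b_k=H(\eta_k)+1$, we get $A_3\subset E$.

(ii) If $d_n\to0$, then $n^d(a)$ is finite, and $s_n=\infty$ from that index on. So under either hypothesis the finite values among the $s_n$ have a finite bound $M$. Thus $A_4\subset A_3$ for $H\equiv M$. $\square$

In [4], part (i) is stated under the further assumptions $\lim d_n>0$ and $\sum_ic(\Delta_i)=\infty$, which the proof above does not need.

We come to the main theorem. Its proof uses only Theorem 3.2 and the inequality $\mathrm{MC}^d\le\mathbb C^d$.

**Theorem 4.3.** *The following statements hold for all $N$, $\bar\Delta$ and $\phi$ as in §2.*

(i) *Assume that $\mathrm{MC}^d(\varepsilon)$ is finite for every $\varepsilon>0$, and let $h:(0,\infty)\to(0,\infty)$ tend to $0$ as $\varepsilon\to0^+$. Then the following is a boundary set:*

$$B_1=\{f\in K:\ \exists\,C\ge0\ \text{ such that }\ \mathbb C(f,Ch(\varepsilon)\varepsilon)<\mathrm{MC}^d(\varepsilon)\ \text{ for small }\varepsilon\}.$$

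(ii) *Assume that $\mathrm{MC}^d(a)=\infty$ for some $a>0$, and let $H:(0,\infty)\to[0,\infty)$ be arbitrary. Then the following is a boundary set:*

$$B_2=\{f\in K:\ \exists\,C\ge0\ \text{ such that }\ \mathbb C(f,C\varepsilon)\le H(\varepsilon)\ \text{ for small }\varepsilon\}.$$

*Proof.* (i) Taking $\varepsilon_k=1/k$, $\eta_k=h(\varepsilon_k)\varepsilon_k$ and $b_k=\mathrm{MC}^d(\varepsilon_k)$, we get $B_1\subset E$.

(ii) Taking $\varepsilon_k=a/k$, $\eta_k=1/k^2$ and $b_k=H(\eta_k)+1$, we get $B_2\subset E$. $\square$

The proof gives slightly more than was stated. The points $f_\sigma$ do not depend on $\phi$, and only countably many of them are exceptional for any one algorithm. Hence, for fixed $N$, $\bar\Delta$ and $h$ (or $H$), the union of the exceptional sets of countably many algorithms is still a boundary set.

The example and remark below are not needed for the proofs above. The example shows that one cannot prove Theorem 4.3 by showing that $B_1$ is of the first category in the norm topology.

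**Example.** Let $F=G=\ell^2$, $Sf=(2^{-i}f_i)_{i\ge1}$ and $c\equiv1$. Let $\Lambda$ consist of the coordinate functionals, and take $L_if=f_i$ and $\Delta_i=0$. Then $d_n=2^{-n}$. No other $n$ observations give a smaller diameter, because their functionals all vanish at one of the first $n+1$ unit vectors. So $\mathrm{MC}^d(\varepsilon)$ is finite and tends to infinity as $\varepsilon\to0^+$.

We imitate the construction of Bernstein sets [5, Chapter 5]. There are at most continuum many dense $G_\delta$ sets $U$ in $F=\mathbb R\times\ker L_1$. By the Kuratowski–Ulam theorem [5, Chapter 15], the section of such a set over $x$ is dense in $\ker L_1$ for all real $x$ outside a set of the first category. Hence $L_1$ takes continuum many values on $U\cap K$. By transfinite recursion, select a point from each $U\cap K$ so that the selected points have distinct first coordinates.

The set $A$ of these points meets every dense $G_\delta$ set, so it is not of the first category. For $n\ge1$, define $\phi_n(z)=Sf$ if $z_1=L_1f$ with $f\in A$, and let $\phi$ be zero in all other cases. Then $\mathbb C(f,\varepsilon)\le1$ for all $f\in A$ and all $\varepsilon$, and therefore $A\subset B_1$. $\square$

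*Remark.* For completeness we recall the companion upper bound [4, Theorem 3.1]. The argument is that of Kacewicz and Plaskota, and no simplification of it is claimed.

Their spline algorithm returns $Sg$, where $g$ is consistent with the data and has norm at most $\rho$ times the infimum over all consistent elements. If $f\in K$ is consistent with the same data, then $(f-g)/(2D)$ is admissible in (2.1). Thus $e_n(f)\le Dd_n$. Since $d_n$ is nonincreasing, $\mathbb C(f,\varepsilon)\le\mathbb C^d(\varepsilon)$ for this algorithm.

Assume that $\mathrm{MC}^d$ is finite and that $\mathrm{MC}^d(\alpha\varepsilon)\le q\,\mathrm{MC}^d(\varepsilon)$ for small $\varepsilon$, where $\alpha>1$ and $0<q<1$. Fix $\omega>1$. For small $\varepsilon$ we have $\mathrm{MC}^d(\varepsilon)>0$, because $s_n<c(\delta)$ forces $d_n\ge2\delta\|S\|$. So for a large $l$ and every $i\ge l$ there is a finite block of observations with diameter at most $\alpha^{-i}/D$ and cost at most $\omega\,\mathrm{MC}^d(\alpha^{-i})$.

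Concatenate these blocks and use the spline algorithm. Given a small $\varepsilon$, choose $k$ with $\varepsilon\le\alpha^{-k}<\alpha\varepsilon$. Then, for every $f\in K$,

$$\mathbb C(f,\alpha\varepsilon)\le\mathbb C^d(\alpha\varepsilon)\le\omega\sum_{i=l}^k\mathrm{MC}^d(\alpha^{-i})\le\frac{\omega}{1-q}\,\mathrm{MC}^d(\varepsilon).\qquad\square$$
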